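# Gaussian Input Noise is Nearly Optimal for Worst-Case Posthoc Privacy in Every Efficiently Computable Norm, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

A posthoc privacy mechanism releases the value of an already trained neural network while hiding small changes of its input. Propose-Test-Release (PTR) is accurate whenever the network is stable in a neighborhood of constant radius, but its test is NP-hard. Adding Gaussian noise to the input is efficient, but needs stability up to a radius $\Gamma(X)$ between $\sqrt d/2$ and $d$, determined by the norm $X$ on $\mathbb R^d$. We prove that this loss is unavoidable in the worst case unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. For every efficiently computable family of norms, constant privacy parameters and every $\gamma>0$, we construct polynomial-size ReLU networks for which no efficient private mechanism works at radius $\Gamma(X)/d^\gamma$. The mechanism may be tailored to the network with unlimited preprocessing. For $\ell_p$ norms, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we also determine the optimal error exponent of general-purpose mechanisms that need to be accurate only on globally Lipschitz networks.

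## 1. Introduction

In private inference, a user evaluates a neural network on sensitive data and sends the result to an untrusted service. Anonymous (n.d.) proposed to obtain a formal guarantee after training, by computing the network's local Lipschitz constant inside the PTR framework of Dwork & Lei (2009). The approach applies to arbitrary ReLU networks. Its cost is a mixed-integer program, whose running time was observed to grow exponentially with the input dimension.

This raises the question of whether any efficient mechanism can offer a comparable guarantee. The hardness of computing Lipschitz constants does not answer it, because a mechanism need not verify anything. For example, evaluating the network at a noisy input is private for every network, and is accurate whenever the network is stable at the scale of the noise. A mechanism that reads the weights, or one designed for a particular network and metric, might do much better.

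We show that in the worst case it cannot gain a polynomial factor. The scope of this paper is asymptotic: the dimension grows, the privacy parameters are constants, and the hard networks are constructed rather than trained. Earlier lower bounds concern verification, black-box access or particular families of mechanisms. Ours applies to all efficient mechanisms and uses no cryptographic assumption.

Sec 2 gives the definitions and the two baseline mechanisms. Sec 3 develops the main theorem, and Sec 4 treats globally Lipschitz networks. Related work is in Sec A and the proofs are in Sec B. The contributions are these:

- For every efficiently computable norm, we show that the best Gaussian input noise determines, within $d^\gamma$, the stability radius that efficient mechanisms need in the worst case, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 3.4).
- For $\ell_p$ norms and globally 1-Lipschitz networks, we show that the optimal error exponent of efficient general-purpose mechanisms is $\max(1/2,1/p)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4.1).
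- We equip the recent near-linear hardness of the nearest codeword problem with an efficient decoder for unsatisfiable instances (Lemma 3.1), and transport that decoder to arbitrary norms.

## 2. Privacy Definition

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space. We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, $\mathcal N(\mathbf x,r)$ for the closed ball of $X$, and $\xi$ for a standard Gaussian vector.

Following Anonymous (n.d.), who adapt the metric privacy of Chatzikokolakis et al. (2013), a mechanism $\mathcal M$ is **$(\epsilon,\delta,R)$-neighborhood private** if
$$\mathbb P(\mathcal M(\mathbf x)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf x')\in O)+\delta \tag{1}$$
for every event $O$ and all $\|\mathbf x-\mathbf x'\|\le R$. By rescaling the norm we take $R=1$.

A family of algorithms indexed by $d$ is **efficient** if it runs in polynomial time on rational inputs, given polynomially long advice that depends only on $d$. Mechanisms may be randomized and may refuse by returning $\perp$. A family of norms $(X_d)$ is efficient if $d^{-c_0}|\mathbf x|\le\|\mathbf x\|\le d^{c_0}|\mathbf x|$ for a constant $c_0$, and the norm can be efficiently evaluated to any requested number of bits. ReLU networks have rational weights, and their size is their description length.

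### 2.1. Accuracy in a stable neighborhood

We call $\mathcal M$ **$(r,\eta)$-faithful** to $f:\mathbb R^d\to\mathbb R$ if
$$f\text{ is constant on }\mathcal N(\mathbf x,r)\ \Longrightarrow\ \mathbb P\big(|\mathcal M(\mathbf x)-f(\mathbf x)|<\tfrac12\big)\ge\eta. \tag{2}$$
This is a weak requirement. It follows from any error bound proportional to the Lipschitz constant of $f$ on $\mathcal N(\mathbf x,r)$. The tolerance $1/2$ is immaterial, since $f$ can be rescaled. Only $\eta>\delta$ is of interest, because releasing $f(\mathbf x)$ with probability $\delta$ is always private.

There are two standard baselines. For both, fix $\epsilon,\delta>0$ and $\eta<1$.

**PTR.** The supremum $s(\mathbf x)$ of the radii on which $f$ is constant around $\mathbf x$ has sensitivity 1. Release $f(\mathbf x)$ if $s(\mathbf x)+\mathsf{Lap}(1/\epsilon)>1+\ln(1/\delta)/\epsilon$, and refuse otherwise. This is private, and faithful at radius $O(1)$.

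**Gaussian input noise.** Define
$$\Gamma(X)=\min\big\{\mathbb E\|S\xi\| \;:\; S\text{ invertible},\ |S^{-1}v|\le\|v\|\text{ for all }v\big\}. \tag{3}$$
We have $\Gamma(X)\ge\mathbb E|\xi|\ge\sqrt d/2$, and John's theorem gives $\Gamma(X)\le d$.

For an optimal $S$ and a suitable constant $\sigma(\epsilon,\delta)$, the output $f(\mathbf x+\sigma S\xi)$ is private, because it post-processes the Gaussian mechanism applied to $S^{-1}\mathbf x$. By Markov's inequality, the noise has norm at most $\sigma\Gamma(X)/(1-\eta)$ with probability at least $\eta$. The mechanism is therefore faithful at radius $O(\Gamma(X))$, and has error $O(\Gamma(X))$ on 1-Lipschitz functions. For efficient norms and polynomial-size networks it is efficient, since finite precision affects only the constants.

## 3. Formally limiting Posthoc Privacy

**Setup:** We reduce from the NP-complete problem of deciding whether a system $\varphi$ of quadratic equations over $\mathbb F_2$ is satisfiable. From $\varphi$ we build distributions of network inputs, one for each label $t\in\{0,\dots,T\}$. If $\varphi$ is unsatisfiable, the network equals $t$ on a large ball around a typical sample, so a faithful mechanism reveals $t$. If $\varphi$ is satisfiable, the distributions are nearly short translates of one another, so a private mechanism hides $t$. The translation encodes a solution, but sampling does not require knowing it.

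**A code that is decodable unless it hides a solution:** We first realize this plan on the Boolean cube. Large distance between the labels would not suffice, because a small network must be able to compute them.

**Lemma 3.1.** *Fix $\beta\in(0,1)$ and an integer $T\ge1$. There is $c>0$ such that, for all large $k$, some integer $K\in[k^{1-\beta},k/T]$ has the following property. Systems $\varphi$ in at most $k^c$ variables can be encoded in $\{0,1\}^k$. Given $\varphi$, a polynomial-time algorithm either correctly declares it unsatisfiable, or outputs nonempty affine subspaces $C_0,\dots,C_T\subseteq\mathbb F_2^k$. In the latter case, for a function $g_\varphi:\mathbb F_2^k\to\{0,\dots,TK\}$ computable in polynomial time from $\varphi$ and its argument:*

*(a) if $\varphi$ is satisfiable, then $C_t=C_0+u_t$ for some $u_t$ of Hamming weight at most $k^\beta$;*

*(b) if $\varphi$ is unsatisfiable, then $g_\varphi=tK$ on $C_t$, and flipping one bit of any input changes $g_\varphi$ by at most 1.*

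*Proof in Sec B.1.*

**Finding a cube inside an arbitrary norm:** Next we need short vectors along which to lay out the code, and coordinate functionals whose random combinations have small dual norm. Both come from the optimality conditions of Eq 3.

**Lemma 3.2.** *For every normed space $X$ of large dimension $d$, there are $k\in[d^{1/3},d]$, $V\in\mathbb R^{d\times k}$ and $A\in\mathbb R^{k\times d}$ such that $AV=I_k$, every column of $V$ has norm at most 1, and*
$$\omega:=\mathbb E\|A^\top\xi\|_*=O\!\left(\frac{k\log^3d}{\Gamma(X)}\right). \tag{4}$$
*The implied constant is absolute. For an efficient family of norms, $A$ and $V$ can be taken rational with polynomial bit length. Proof in Sec B.2.*

A perturbation that is small in $X$ can still corrupt all $k$ coordinates. We therefore write each codeword as a random integer vector with the prescribed parities, and regard this vector as *noise* added to the perturbation. By Eq 4, least squares over a ball of $X$ estimates the perturbation well. Subtracting the estimate leaves few wrong coordinates. Algorithm 1 gives the steps.

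**From circuits to networks:** The following exact conversion avoids rounding discontinuities.

**Lemma 3.3.** *Given a Boolean circuit for $g:\{0,1\}^k\to\mathbb Z_{\ge0}$, one can construct in polynomial time a ReLU network that computes, on $[0,1]^k$, the Lovász extension*
$$\tilde g(a)=\int_0^1 g\big(\mathbf 1[a_1>s],\dots,\mathbf 1[a_k>s]\big)\,ds.$$
*Proof in Sec B.3.*

Finally, we write $\varphi$ itself into the input, so that one network serves all instances.

**Theorem 3.4.** *Let $(X_d)$ be an efficient family of norms. Fix $\gamma>0$, $\epsilon\ge0$ and $0\le\delta<\eta\le1$. There are ReLU networks $f_d:\mathbb R^d\to\mathbb R$ of polynomial size with the following property. If an efficient family of mechanisms is, for all large $d$, both $(\epsilon,\delta,1)$-neighborhood private in $X_d$ and $(\Gamma(X_d)/d^\gamma,\eta)$-faithful to $f_d$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$. Proof in Sec B.4.*

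The mechanism is chosen after the network, and its advice may depend arbitrarily on the weights. Since $\Gamma(X)\ge\sqrt d/2$, no efficient family of norms escapes a radius of $d^{1/2-\gamma}$. PTR achieves radius $O(1)$ on the same networks, so the obstruction is purely computational.

## 4. Globally Lipschitz Networks

One might ask for less: a general-purpose mechanism that is always private, but is accurate only on networks that are Lipschitz everywhere. For $\ell_p$ norms this does not help. Put $\kappa=\max(1/2,1/p)$.

**Theorem 4.1.** *Fix a rational $p\ge1$ or $p=\infty$, and fix $\gamma>0$, $\epsilon\ge0$ and $0\le\delta<\eta\le1$. Suppose a randomized polynomial-time algorithm $\mathcal M(f,\mathbf x)$, without advice, is $(\epsilon,\delta,1)$-neighborhood private in $\ell_p^d$ for every ReLU network $f$. Suppose also that, for all large $d$ and all $\mathbf x$,*
$$\mathbb P\big(|\mathcal M(f,\mathbf x)-f(\mathbf x)|\le d^{\kappa-\gamma}\big)\ge\eta$$
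*whenever $f$ is 1-Lipschitz on all of $\ell_p^d$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$. Proof in Sec B.5.*

Taking $S=\max(1,d^{1/2-1/p})I$ in Eq 3 gives $\Gamma(\ell_p^d)=O(d^\kappa\sqrt{\log d})$. The exponent $\kappa$ is therefore optimal when $\epsilon,\delta>0$ and $\eta<1$.

## 5. Conclusion

Testing local stability gives private inference with a dimension-free stability radius. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, efficient mechanisms retain no polynomial part of this advantage over Gaussian input noise on worst-case networks, in any efficient family of norms. A larger gain must use additional structure of the network or of its inputs.

## References

Afzali, M., Ashtiani, H., and Smith, A. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Anonymous. Formal privacy guarantees for neural network queries by estimating local Lipschitz constant. Manuscript, n.d.

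Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.

Chatzikokolakis, K., Andrés, M., Bordenabe, N., and Palamidessi, C. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

Cummings, R. and Durfee, D. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

Gaboardi, M., Nissim, K., and Purser, D. The complexity of verifying loop-free programs as differentially private. arXiv:1911.03272, 2019.

Gao, S. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

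Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Jha, M. and Raskhodnikova, S. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

Jordan, M. and Dimakis, A. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

Kudria, S. and Luo, J. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

Spielman, D. and Srivastava, N. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

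Steinke, G. and Steinke, T. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. arXiv:2002.08118, 2020.

---

**Algorithm 1: The label of a grid point $\mathbf y$** (parameters are set in Sec B.4)

1. Put $\varphi_i=\mathbf 1[(nA\mathbf y)_i>5k]$ for $i\le k$, and $a=nA\mathbf y-10k\varphi$.
2. Find $\hat e$ with $\|\hat e\|\le3\rho$ and $|a-nA\hat e|^2\le1+\min_{\|e\|\le\rho}|a-nAe|^2$.
3. Round $a-nA\hat e$ to a nearest integer vector and reduce it modulo 2, obtaining $\hat x$.
4. Return an integer nearest to $g_\varphi(\hat x)/K$.

---

## A. Related Work

**Verification** is known to be hard for Lipschitz constants (Jordan & Dimakis, 2020) and for the privacy of a given program (Gaboardi et al., 2019). Cummings & Durfee (2020) prove NP-hardness for their sensitivity preprocessing and its approximation guarantee. These results do not determine the accuracy available to efficient mechanisms.

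**Privacy wrappers** for black-box functions on datasets originate with Jha & Raskhodnikova (2013). Linder et al. (2025) and Steinke & Steinke (2025) give nearly tight query bounds, and Afzali et al. (2026) treat vector outputs. Query lower bounds do not apply to a mechanism that reads the weights.

**Randomized smoothing** has dimension-dependent limits (Blum et al., 2020; Yang et al., 2020). Those bounds compare input noise distributions with one another, whereas we compare Gaussian noise with all efficient mechanisms.

**Hardness of decoding.** OpenAI introduced an encoding for the closest vector problem based on interpolation and moments (see the account in Kudria & Luo, 2026). Song proved that the binary nearest codeword problem is NP-hard to approximate within $k^{1-\beta}$ (see Gao, 2026). Lemma 3.1 implies that gap, for which we claim no credit. It shares with this line of work the use of interpolation, moments and algebraic recovery of an assignment. Our addition is the efficiently computable Lipschitz function $g_\varphi$. The substitution $Y_i\mapsto Z^{h^i}$ comes from Parvaresh–Vardy codes (Guruswami et al., 2009), and the locators follow the Welch–Berlekamp decoder.

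**Geometry of privacy.** Hardt & Talwar (2010) brought convex geometry and packing arguments to linear queries. Nikolov et al. (2013) combined enclosing ellipsoids with restricted invertibility to analyze Gaussian noise for such queries. Lemma 3.2 uses these ideas, together with John's variational argument and $K$-convexity as in the Figiel–Tomczak-Jaegermann analysis of the $\ell$-position. Our denoising estimate is the standard basic inequality for constrained least squares.

## B. Proofs

### B.1. Proof of Lemma 3.1

**Parameters.** Choose an integer $m\ge2$ such that $c=1/(m^2+m+4)$ satisfies $(m+5)c\le\beta$. Put
$$\lambda=\lfloor k^c\rfloor,\quad h=\lambda^m,\quad N=h^m,\quad D=mh,\quad K=\lfloor(N-1)/4\rfloor.$$
Then $K=\Theta(k^{1-(m+4)c})$, so $K\in[k^{1-\beta},k/T]$ for large $k$.

Write each equation of $\varphi$ as $\sum_{0\le i\le j\le\lambda}c_{ij}w_iw_j=0$, with $w_0=1$. After removing linearly dependent equations, $\varphi$ takes at most $(\lambda+1)^4\le k$ bits.

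Let $F$ be a field of characteristic 2 with $4D\lambda\le|F|<8D\lambda$, and let $E=F(\theta)$ have degree $\lambda$ over $F$. Both can be constructed in polynomial time. Let $\pi:E[Y_0,\dots,Y_{m-1}]\to E[Z]$ substitute $Z^{h^i}$ for $Y_i$. By base-$h$ expansion, each $a\in E[Z]$ of degree below $N$ has a unique preimage $\hat a$ with individual degrees below $h$. The map $a\mapsto\hat a$ is linear, and $\hat a$ has total degree below $D$.

**Tables and locators.** A *table* $y$ is a symmetric array of functions $y_{ij}:F^m\to E$, for $0\le i,j\le\lambda$. Define
$$\Lambda_{ij}(G)=\sum_{z\in F^m}y_{ij}(z)G(z).$$
A polynomial $q\in E[Z]$ of degree at most $K$ is a *locator* for $y$ if, for all indices and all equations of $\varphi$:

- (L1) $\Lambda_{ij}(\hat qG)=0$ whenever $\deg G\le3D$ and $\pi(G)=0$;
- (L2) $\Lambda_{ij}((\hat qG)^2)=\Lambda_{ij}(\hat qG)^2$ whenever $\deg G\le D$;
- (L3) $\Lambda_{0i}(Y_0\hat qG)=\sum_{l=1}^\lambda\theta^{l-1}\Lambda_{il}(\hat qG)$ whenever $\deg G\le D$;
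- (L4) $\sum c_{ij}\Lambda_{ij}(\hat qG)=0$ whenever $\deg G\le D$.

In characteristic 2, these conditions are additive separately in $y$, $q$ and $G$. They are preserved when $q$ or $G$ is multiplied by an element of $E$. Hence the locators form an $E$-vector space $\operatorname{Loc}(y)$, and
$$C=\{y:\dim\operatorname{Loc}(y)=K+1\}$$
is an $\mathbb F_2$-linear code. Since $m$ is constant, both are computable in polynomial time by linear algebra over $\mathbb F_2$. On $C$, the additive map $b(y)=\Lambda_{00}(1)$ takes values in $\mathbb F_2$, by (L2) with $q=G=1$.

**A solution gives a short codeword.** Let $w$ solve $\varphi$, and put $\zeta=\sum_{l\ge1}\theta^{l-1}w_l$. Choose univariate polynomials $p_i$ over $F$ of degree below $\lambda$ with $p_i(\theta)=\zeta^{h^i}$, and let $\mathbf p=(p_0,\dots,p_{m-1})$.

Lagrange interpolation gives weights $\ell_\alpha\in E$ such that $P(\theta)=\sum_{\alpha\in F}\ell_\alpha P(\alpha)$ for every polynomial $P$ over $E$ of degree below $|F|$. Define
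$$u_{ij}(z)=w_iw_j\sum_{\alpha\in F:\ \mathbf p(\alpha)=z}\ell_\alpha .$$
If $\deg G\le4D$, then $G\circ\mathbf p$ has degree below $|F|$. The table $u$ therefore satisfies
$$\Lambda_{ij}(G)=w_iw_j\,G(\mathbf p(\theta))=w_iw_j\,\pi(G)(\zeta).$$
Thus (L1)–(L4) hold for every $q$. So $u\in C$, $b(u)=1$, and $u$ is supported on at most $|F|$ points of $F^m$.

**Partial information from a locator.** For nonzero $q$, let $I_q$ be the space of multiples of $q$ of degree below $N$. A *$q$-system* is a symmetric array of $E$-linear maps $L_{ij}:I_q\to E$ such that, for all $a\in I_q$ of degree below $N/2$ and all equations of $\varphi$,
$$L_{ij}(a^2)=L_{ij}(a)^2,\qquad L_{0i}(Za)=\sum_{l=1}^\lambda\theta^{l-1}L_{il}(a),\qquad \sum c_{ij}L_{ij}(a)=0. \tag{5}$$
For a nonzero locator $q$ of $y$, define $L^q_{ij}(qa)=\Lambda_{ij}(\hat q\hat a)$. Applying (L1) to $G-\widehat{\pi(G)}$ gives
$$L^q_{ij}(q\,\pi(G))=\Lambda_{ij}(\hat qG)\quad\text{if }\deg G\le3D\text{ and }\deg(q\,\pi(G))<N. \tag{6}$$
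Use Eq 6 with $G=\hat q\hat a^2$, $Y_0\hat a$ and $\hat a$. Then (L2)–(L4) show that $L^q$ is a $q$-system.

If $q'$ is another nonzero locator of $y$, then $L^q$ and $L^{q'}$ agree on $I_{qq'}$. Indeed, by Eq 6 both send $qq'a$ to $\Lambda_{ij}(\hat q\,\widehat{q'}\,\hat a)$.

**Claim.** *Let $\varphi$ be unsatisfiable, and let $q,q'$ be nonzero of degree at most $K$. Any $q$-system $L$ that vanishes on $I_{qq'}$ is zero.*

*Proof.* The maps $L_{ij}$ descend to the ideal $J=(q)/(qq')$ of $E[Z]/(qq')$. Each element of $J$ has a representative in $I_q$ of degree below $2K<N/2$, so Eq 5 holds throughout $J$. Iterating its first identity shows that $L$ vanishes on the nilpotent elements of $J$.

The ring $E[Z]/(qq')$ is a product of finite local rings. In each factor, the component of $J$ is either nilpotent or the whole factor. Only the second case needs attention. There $L$ descends to the residue field $E'=E(\zeta)$, where $\zeta$ is the class of $Z$. Write
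$$L_{ij}(a)=\operatorname{Tr}_{E'/E}(W_{ij}a),\qquad W_{ij}\in E'.$$
The trace form is nondegenerate, squaring permutes $E'$, and $\operatorname{Tr}(a)^2=\operatorname{Tr}(a^2)$. Eq 5 therefore becomes
$$W_{ij}=W_{ij}^2,\qquad W_{0i}\,\zeta=\sum_{l=1}^\lambda\theta^{l-1}W_{il},\qquad\sum c_{ij}W_{ij}=0.$$
In particular, $W$ has entries in $\mathbb F_2$. Recall that $1,\theta,\dots,\theta^{\lambda-1}$ are linearly independent over $\mathbb F_2$.

Suppose $W_{00}=1$. The middle identity with $i=0$ gives $\zeta=\sum_l\theta^{l-1}W_{0l}$, and its other cases give $W_{il}=W_{0i}W_{0l}$. Then $w_i=W_{0i}$ solves $\varphi$, which is a contradiction.

So $W_{00}=0$. The case $i=0$ now gives $W_{0l}=0$ for all $l$, and the other cases give $W=0$. This proves the claim.

**The decoder.** Say that a nonzero locator $q$ *accepts* $y$ if $L^q$ is the restriction of a $1$-system $L^*$ with $L^*_{00}(1)=1$. It suffices to impose Eq 5 on monomials, so this is an affine feasibility problem over $\mathbb F_2$ of polynomial size.

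If $\operatorname{Loc}(y)=0$, put $g(y)=0$. Otherwise compute one nonzero locator. Put $g(y)=\dim\operatorname{Loc}(y)-1$ if it accepts, and $g(y)=0$ if it does not.

Assume now that $\varphi$ is unsatisfiable. We check three facts.

1. *Acceptance does not depend on the locator.* Suppose $L^*$ extends $L^q$, and let $q'$ be another nonzero locator. Then $L^*|_{I_{q'}}-L^{q'}$ is a $q'$-system that vanishes on $I_{qq'}$. By the claim, $L^*$ extends $L^{q'}$.

2. *On $C$ we have $g=K\,b$.* Use the locator $q=1$, which accepts exactly when $b(y)=1$.

3. *If $y,y'$ differ only at one point $z\in F^m$, then $|g(y)-g(y')|\le1$.* When $\hat q(z)=0$, the conditions (L1)–(L4) and the maps $L^q$ are the same for both tables. Hence
$$U=\operatorname{Loc}(y)\cap\{q:\hat q(z)=0\}=\operatorname{Loc}(y')\cap\{q:\hat q(z)=0\},$$
and each locator space has dimension $\dim U$ or $\dim U+1$. If $U=0$, then $g(y)=g(y')=0$. Otherwise a nonzero $q\in U$ accepts both tables or neither, and fact 1 finishes the argument.

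**Assembly.** If $b$ vanishes on $C$, declare $\varphi$ unsatisfiable. This is correct, since a solution gives a codeword with $b=1$.

Otherwise let $C_t$ consist of all concatenations of $T$ codewords in which the first $t$ have $b=1$ and the rest have $b=0$. Let $g_\varphi$ be the sum of $g$ over the $T$ tables. In a basis of $E$ over $\mathbb F_2$, the concatenation has
$$O(|F|^m\lambda^3\log\lambda)=O(\lambda^{m^2+m+3}\log\lambda)\le k$$
bits. Pad it with zeros, which $g_\varphi$ ignores. Facts 2 and 3 give (b).

For (a), let $u_t$ contain $u$ in its first $t$ blocks and zeros elsewhere. Its weight is $O(|F|\lambda^3\log\lambda)=O(\lambda^{m+4}\log\lambda)\le k^\beta$. □

### B.2. Proof of Lemma 3.2

We use two published results.

- **$K$-convexity** (Pisier, 1989, Theorem 2.5). Let $\psi$ be a measurable map from $\mathbb R^d$ into the unit ball of a norm $\|\cdot\|'$ on $\mathbb R^d$, and let $M=\mathbb E[\psi(\xi)\xi^\top]$. Then $\mathbb E\|M\xi\|'=O(\log d)$, with an absolute constant.
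- **Restricted invertibility** (Spielman & Srivastava, 2012). If $y_1,\dots,y_s\in\mathbb R^j$ satisfy $\sum y_iy_i^\top=I$, then some $\lfloor j/4\rfloor$ of them satisfy $|\sum a_iy_i|^2\ge\frac j{4s}|a|^2$ for all coefficient vectors $a$.

**Optimality conditions.** Write $\Gamma=\Gamma(X)$. The minimum in Eq 3 is attained by compactness. The existence of real $A,V$ is invariant under linear changes of coordinates, so assume the minimizer is $S=I$. Then $|v|\le\|v\|$ for all $v$. The compact set $\mathcal C=\{v:\|v\|=|v|=1\}$ is nonempty, since otherwise $S$ could be shrunk.

Let $\psi$ be the gradient of the norm. It exists almost everywhere and has dual norm 1. By dominated convergence, $M=\mathbb E[\psi(\xi)\xi^\top]$ is the gradient of $S\mapsto\mathbb E\|S\xi\|$ at $I$. Rotation invariance of $\xi$ makes $M$ symmetric, and Euler's identity gives $\operatorname{tr}M=\Gamma$. We claim that
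$$\Sigma:=M/\Gamma\in\operatorname{conv}\{vv^\top:v\in\mathcal C\}. \tag{7}$$
Suppose not. All these matrices have trace 1, so separation gives a symmetric $H$ with $\langle H,M\rangle<0<\min_{v\in\mathcal C}v^\top Hv$. Uniformly over $\|v\|\le1$,
$$|(I+\tau H)^{-1}v|^2=|v|^2-2\tau v^\top Hv+O(\tau^2).$$
For small $\tau>0$ this is at most 1. Near $\mathcal C$ the linear term ensures it, and away from $\mathcal C$ the value $|v|$ is bounded away from 1. So $I+\tau H$ is feasible and has a smaller objective. This contradiction proves Eq 7.

Applying $K$-convexity to the dual norm gives
$$\mathbb E\|\Sigma\xi\|_*=O(\log d/\Gamma). \tag{8}$$

**Choosing a scale.** The eigenvalues $\mu_1\ge\dots\ge\mu_d\ge0$ of $\Sigma$ sum to 1. Hence some $j$ has $\mu_j\ge1/(jH_d)$, where $H_d=\sum_{i\le d}1/i$.

By Eq 7, some $v\in\mathcal C$ has $|\Sigma v|^2\ge\operatorname{tr}\Sigma^3\ge j^{-2}H_d^{-3}$. Moreover,
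$$\mathbb E\|\Sigma\xi\|_*\ge\mathbb E|\langle\Sigma\xi,v\rangle|=\sqrt{2/\pi}\,|\Sigma v|.$$
Eq 8 now gives $j=\Omega(\Gamma/\log^{5/2}d)$. Since $\Gamma\ge\sqrt d/2$, for large $d$ the integer $k=\lfloor j/4\rfloor$ satisfies $k\ge d^{1/3}$ and $j\le8k$.

**Choosing the vectors.** Let $P$ be the orthogonal projection onto the span of the first $j$ eigenvectors. Approximating the weights in Eq 7 by rationals gives $v_1,\dots,v_s\in\mathcal C$, possibly repeated, with $\frac1s\sum v_iv_i^\top\succeq\Sigma/2$. On the range of $P$ we then have
$$Q:=\sum_i(Pv_i)(Pv_i)^\top\succeq\tfrac12s\mu_jI.$$
Apply restricted invertibility to the vectors $Q^{-1/2}Pv_i$, and let $V$ have the $k$ selected $v_i$ as columns. For all $a$,
$$|PVa|^2\ge\frac{s\mu_j}2\cdot\frac j{4s}|a|^2\ge\frac{|a|^2}{8H_d}.$$
Let $A$ be the pseudoinverse of $PV$. Then $AP=A$, $AV=I$ and $\|A\|_{\rm op}\le\sqrt{8H_d}$.

The range of $A^\top$ lies in that of $P$, so $A^\top=\Sigma U$ for a matrix $U$ with $\|U\|_{\rm op}\le\sqrt{8H_d}/\mu_j$. A Gaussian of covariance $\|U\|_{\rm op}^2I$ is the sum of $U\xi$ and an independent centered Gaussian. Jensen's inequality and Eq 8 therefore give
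$$\omega\le\|U\|_{\rm op}\,\mathbb E\|\Sigma\xi\|_*=O(k\log^{5/2}d/\Gamma).$$

**Precision.** Return to the original coordinates. By Jensen's inequality, each row $a_i$ of $A$ satisfies
$$\|a_i\|_*\le\sqrt{\pi/2}\;\omega\le2\omega. \tag{9}$$
For an efficient family, all entries of $A$ and $V$ are thus polynomially bounded. Round $2A$ and $V/2$ to precision $2^{-d}$, obtaining $A'$ and $V'$, and use the pair $(A'V')^{-1}A'$ and $V'$. It differs exponentially little from $(2A,V/2)$, so the required bounds persist. □

### B.3. Proof of Lemma 3.3

ReLU networks compute minima and maxima, so they can sort. Write $1=a_{(0)}\ge a_{(1)}\ge\dots\ge a_{(k)}\ge a_{(k+1)}=0$, and put $\tau_j=a_{(j)}-a_{(j+1)}$. Let $x^j$ be the indicator vector of $\{i:a_i>a_{(j+1)}\}$. Then
$$\tilde g(a)=\sum_{j=0}^k\tau_j\,g(x^j),\qquad \tau_jx^j_i=\min\big(\tau_j,\max(0,a_i-a_{(j+1)})\big).$$
For each $j$, run a copy of the circuit with truth values represented by $0$ and $\tau_j$. A NAND gate becomes $(v,v')\mapsto\tau_j-\min(v,v')$. Combining the output wires with powers of two gives $\tau_jg(x^j)$, also when $\tau_j=0$. Summing over $j$ completes the network. □

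### B.4. Proof of Theorem 3.4

Faithfulness at one radius implies faithfulness at every larger radius, so assume $\gamma<1/4$. Put $\nu=\eta-\delta$ and $\beta=\gamma/4$, and fix $T$ with $e^\epsilon/(T+1)\le\nu/8$. Take $k,A,V,\omega$ from Lemma 3.2, and apply Lemma 3.1 with this $k$. Set
$$r=\Gamma(X_d)/d^\gamma,\qquad\rho=\lceil r\rceil+1,\qquad n=\lceil k^\beta\rceil,\qquad B=2\lceil4n/\nu\rceil .$$
Using Eq 4, $k\le d$ and $K\ge k^{1-\beta}$, we get
$$\rho nB\omega=O\big(k^{1+2\beta}d^{-\gamma}\log^3d\big)=o(K). \tag{10}$$

**The inputs.** Let $\varphi\in\{0,1\}^k$ be an instance for which Lemma 3.1 outputs subspaces. Define a distribution $\mathcal D_t$ on $\mathbb Z^k$ as follows. Draw $\bar x$ uniformly from $C_t$. Then draw each $x_i$ independently and uniformly from the integers in $[-B,B]$ of parity $\bar x_i$. The associated network input is
$$\mathbf z(x)=\tfrac1nV(x+10k\varphi).$$

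Conditionally on the magnitudes $|x_i|\le B$, the signs of the nonzero coordinates are independent and uniform. Let $\mathbf s$ be a uniform sign vector. Convexity in each magnitude, followed by Jensen's inequality, gives
$$\mathbb E\|A^\top x\|_*\le B\,\mathbb E\|A^\top\mathbf s\|_*\le\sqrt{\pi/2}\,B\omega\le2B\omega.$$
Call $x$ *typical* if $\|A^\top x\|_*\le8B\omega/\nu$. By Markov's inequality, this has probability at least $1-\nu/4$.

**The network.** Choose a grid of inverse-polynomial mesh whose cells have diameter at most 1 in $X_d$. Restrict it to a box of polynomial side length that contains $\mathcal N(\mathbf z(x),\rho)$ for all $\varphi\in\{0,1\}^k$ and all $x\in[-B,B]^k$.

Algorithm 1 is efficient on grid points. For step 2, a convex function can be weakly minimized in polynomial time over a centered convex body with a weak membership oracle (Grötschel et al., 1988, Theorem 4.3.13). Apply this to $\mathcal N(0,2\rho)$, with a tolerance small enough that the shrunken body contains $\mathcal N(0,\rho)$ and the enlarged body lies in $\mathcal N(0,3\rho)$. Algorithm 1 therefore has a polynomial-size circuit.

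Rescale the grid to $\{0,\dots,M\}^d$. Encode a real point $\mathbf y$ by the $dM$ numbers $\operatorname{clip}(y_i-j+1)$, for $i\le d$ and $1\le j\le M$, where $\operatorname{clip}$ truncates to $[0,1]$. Apply Lemma 3.3 to the circuit that counts the ones in each of the $d$ groups and runs Algorithm 1 on the resulting grid point. Call the composed network $f_d$.

At any threshold in $(0,1)$, group $i$ contains $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$ ones. So, inside the box, $f_d(\mathbf y)$ is a convex combination of the labels of the corners of a cell containing $\mathbf y$. The network does not depend on $\varphi$.

**The test.** Let $\mathcal M$ be a mechanism as in the theorem. Draw $t$ uniformly from $\{0,\dots,T\}$, draw $x\sim\mathcal D_t$, and put
$$P_\varphi=\mathbb P\big(|\mathcal M(\mathbf z(x))-t|<\tfrac12\big).$$

**Unsatisfiable instances.** Let $x\sim\mathcal D_t$ be typical, and let $\mathbf y=\mathbf z(x)+e$ be a grid point with $\|e\|\le\rho$. Then
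$$nA\mathbf y=10k\varphi+x+nAe.$$
By Eqs 9 and 10, every coordinate of $x+nAe$ has magnitude at most $B+2n\rho\omega\le2k$. Step 1 thus recovers $\varphi$ and sets $a=x+nAe$.

Put $\Delta=nA(e-\hat e)$. Since $e$ is a candidate in step 2, we have $|x+\Delta|^2\le|x|^2+1$. Using $\|e-\hat e\|\le4\rho$, typicality and Eq 10,
$$|\Delta|^2\le1+2n\,|\langle A^\top x,e-\hat e\rangle|\le1+8n\rho\,\|A^\top x\|_*=o(K).$$
Rounding $x+\Delta$ recovers $x$ in all but at most $4|\Delta|^2<K/2$ coordinates. By Lemma 3.1(b), $|g_\varphi(\hat x)-tK|<K/2$, and the algorithm returns $t$.

Every grid point in $\mathcal N(\mathbf z(x),\rho)$ therefore has label $t$. Since $\rho\ge r+1$, the network $f_d$ equals $t$ on $\mathcal N(\mathbf z(x),r)$. Faithfulness gives
$$P_\varphi\ge\eta-\nu/4.$$

**Satisfiable instances.** Regard $u_t$ from Lemma 3.1(a) as a vector in $\{0,1\}^k\subset\mathbb Z^k$. Adding 1 to a uniform integer of one parity in $[-B,B]$ gives a law within total variation $1/(B+1)$ of the uniform law on the other parity. Since $C_t=C_0+u_t$, the law of $x+u_t$ for $x\sim\mathcal D_0$ is within $n/B\le\nu/8$ of $\mathcal D_t$.

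Moreover, $\|\mathbf z(x+u_t)-\mathbf z(x)\|=\|Vu_t\|/n\le1$. By privacy,
$$\mathbb P_{x\sim\mathcal D_t}\big(|\mathcal M(\mathbf z(x))-t|<\tfrac12\big)\le\frac\nu8+\delta+e^\epsilon\,\mathbb P_{x\sim\mathcal D_0}\big(|\mathcal M(\mathbf z(x))-t|<\tfrac12\big).$$
The events on the right are disjoint for different $t$. Averaging over $t$ gives
$$P_\varphi\le\frac\nu8+\delta+\frac{e^\epsilon}{T+1}\le\delta+\frac\nu4 .$$

**Deciding satisfiability.** The two bounds on $P_\varphi$ differ by the constant $\nu/2$, so repeated sampling distinguishes the cases. Since $k\ge d^{1/3}$, every instance fits in a dimension polynomial in its size. With the parameters of the construction and the advice of $\mathcal M$ as advice, we obtain $\mathsf{NP}\subseteq\mathsf{BPP/poly}=\mathsf{P/poly}$. □

### B.5. Proof of Theorem 4.1

Assume $\gamma<1$. Choose $\nu,\beta,T$ as in Sec B.4, let $d=k$ be a large power of two, and put $n=\lceil k^\beta\rceil$. We may decrease $\gamma$ to make $\beta$ rational. Apply Lemma 3.1 and put $H=TK\le k$.

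For $y\in\mathbb R^k$, let $a(y)_i=\operatorname{clip}(3y_i-1)$. Let $\chi(y)$ be the sum of the $H$ largest among the numbers $\operatorname{clip}(3\min(y_i,1-y_i))$. By Lemma 3.3 and sorting,
$$\Phi(y)=\min\big(\tilde g_\varphi(a(y)),\ H-\chi(y)\big)$$
is a ReLU network constructible in polynomial time. It agrees with $g_\varphi$ on $\{0,1\}^k$.

Suppose $\varphi$ is unsatisfiable. Then $\tilde g_\varphi$ is 1-Lipschitz in $\ell_1$, by its integral formula and Lemma 3.1(b). Wherever at least $H$ coordinates of $y$ lie in $[1/3,2/3]$, we have $\chi=H$ and so $\Phi=0$. Elsewhere, the gradient of $\tilde g_\varphi\circ a$ has fewer than $H$ nonzero entries, each of magnitude at most 3. The gradient of $\chi$ has at most $H$ nonzero entries, with the same bound. These statements hold almost everywhere, and $\Phi$ is continuous and piecewise linear. Hence $\Phi$ is $3H^{1-1/s}$-Lipschitz in $\ell_s$ for every $s\ge1$.

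We now rescale, in two cases.

- If $p\le2$, choose an integer $L\in[3nH^{1-1/p},6nH^{1-1/p}]$. Put $f(y)=\Phi(ny)/L$ and $\mathbf z(x)=x/n$.
- If $p>2$, let $\mathsf H$ be the symmetric $\pm1$ Hadamard matrix of order $k$. Choose integers $J\in[k^{1/p},2k^{1/p}]$ and $L\in[6n\sqrt H,12n\sqrt H]$. Put $f(y)=\Phi(nJ\mathsf Hy/k)/L$ and $\mathbf z(x)=\mathsf Hx/(nJ)$. Note that $|nJ\mathsf Hy/k|\le2n\|y\|_p$, and that each column of $\mathsf H$ has $\ell_p$ norm $k^{1/p}$.

In both cases, Boolean vectors at Hamming distance at most $n$ are mapped by $\mathbf z$ to points at $\ell_p$ distance at most 1. If $\varphi$ is unsatisfiable, then $f$ is globally 1-Lipschitz and $f(\mathbf z(x))=tK/L$ for $x\in C_t$. For large $k$, the spacing of these values satisfies
$$K/L=\Omega(K^\kappa/n)=\Omega(k^{\kappa-2\beta})>2k^{\kappa-\gamma}.$$

Draw $t$ uniformly and $x$ uniformly from $C_t$. Test whether $\mathcal M(f,\mathbf z(x))$ is at distance less than $K/(2L)$ from $tK/L$. If $\varphi$ is unsatisfiable, this happens with probability at least $\eta$.

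If $\varphi$ is satisfiable, the map $x\mapsto x\oplus u_t$ carries the uniform law on $C_0$ to that on $C_t$, and moves $\mathbf z(x)$ by at most 1. Privacy and disjointness of the $T+1$ intervals then bound the probability by $\delta+e^\epsilon/(T+1)\le\delta+\nu/8$.

The reduction uses no advice, so $\mathsf{NP}\subseteq\mathsf{BPP}$. □

## C. Discussion

**Does this conflict with posthoc privacy in practice?** No. The experiments of Anonymous (n.d.) use embeddings of dimension 8 and 10, where exponential time can be affordable. Our results indicate that some restriction of this kind is necessary. Replacing the solver, the norm or PTR itself cannot make the guarantee scale to arbitrary networks.

**Can frequent refusals help?** No. Both theorems allow any constant success probability $\eta>\delta$, and any constant $\epsilon$, however large.

**Limitations:** i) The networks are deep, worst-case constructions. We prove nothing about shallow networks or typical trained models. ii) The bounds leave a factor $d^\gamma$ for arbitrarily small fixed $\gamma$, and do not determine the dependence on $\epsilon$ and $\delta$. iii) Hardness under the global Lipschitz promise is proved only for $\ell_p$ norms. Whether it holds for every efficient family of norms remains open.
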